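# Control Variates That Gain a Factor of the Dimension for MCMC Estimation in Bayesian Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit control variates are constructed for estimating posterior means in probit and logistic regression when the number $d$ of coefficients is proportional to the number of observations. They are applied after sampling and have mean exactly zero for every data set. For Gaussian designs and data generated from the model, they reduce the mean squared error of $n$ iterations of the Albert–Chib sampler from order $d/n$ to $d^{o(1)}/n$, and they multiply the computing cost by only $O(\log d)$. In the same setting, control variates built from linear basis functions gain at most a constant factor.

## 1 Introduction

Most posterior expectations reported in Bayesian practice are ergodic averages of a Markov chain. Suppose the parameter has $d$ coordinates, each with posterior variance of order one. Then even $n$ independent draws estimate its mean with a total squared error of order $d/n$. This paper shows that, in the standard binary regression models, post-processing can remove the factor $d$ at almost no extra cost.

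A control variate is a function $U$ known to have mean zero, which is subtracted from the integrand before averaging. For a chain with kernel $P$, Henderson (1997) proposed $U=G-PG$, which gives zero variance when $G$ solves the Poisson equation. Dellaportas and Kontoyiannis (2009, 2012) made this practical for reversible chains by showing how to estimate the best linear combination of given basis functions $G$. One example in their 2009 paper is a probit regression with two coefficients. Its basis includes the coefficients and a least-squares fit to the latent variables, and the variance falls by factors of up to about 90. We ask what becomes of such gains in high dimension, and what should replace that least-squares fit.

Much of the later work aims at richer bases. Integration by parts gives control variates based on polynomials (Assaraf and Caffarel, 1999; Mira et al., 2013), kernels (Oates et al., 2017) and neural networks (Belomestny et al., 2023). South et al. (2022) note that such methods deteriorate with dimension and often fail to repay their cost. Other constructions start from a Gaussian approximation (Alexopoulos et al., 2023) or a learned transport map (Liu et al., 2026), and depend on its quality. Deterministic approximations are accurate in fixed dimension (Dehaene and Barthelmé, 2015), and the limiting marginals in the proportional regime are known (Sáenz and Sur, 2026). Neither leads to an error that vanishes with computing effort on a given data set.

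The closest result is that of Mijatović and Vogrinc (2019). For random-walk Metropolis on product targets, they bound the variance by a multiple of $(\log d)/d$ divided by the spectral gap. This compensates for the slow mixing of that sampler. Our target is not a product, and our gain is relative to independent sampling.

The idea is to replace the least-squares fit by a weighted one, with weights that depend on the current state. The weight of each observation comes from a one-dimensional problem that can be solved exactly. The resulting error is governed by the diagonal of one matrix. That diagonal is small but expensive to compute, so we cancel its expensive part with a second control variate. We prove the following for Gaussian designs.

- The first control variate reduces the total posterior variance from order $d$ to $O(\log d)$, whatever the responses (Theorem 1).
- For data from the model, the two together give a gain of $d^{1-o(1)}$ for $O(d^2\log d)$ operations per iteration (Theorem 2).
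- Linear bases give only a bounded gain for the probit sampler (Corollary 1).

We know of no earlier control variates whose advantage over independent sampling, with cost included, provably grows with the dimension for such posteriors.

Several ingredients are borrowed. The one-dimensional densities are the tilted densities of the cavity method and of expectation propagation (Opper and Winther, 2001; Minka, 2001). The kernels attached to them go back to Stein (1986), and Chatterjee (2010) applied Stein's method to cavity fields. Fathi (2019) constructs exact Stein kernels from Hessians of convex functions; see also Cui et al. (2024). Our weighted fit is an explicit approximation to such a kernel. The expansion in Section 2.4 follows the coherent potential approximation of Soven (1967).

Section 2 constructs the estimator and Section 3 specializes to the probit sampler. Section 4 states the theorems, and Section 5 discusses extensions and limitations. The longer proofs are in the appendix.

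## 2 Control Variates for Regression Posteriors

### 2.1 The setting

Let $A$ be an $N\times d$ matrix with rows $a_i$, and let $Q$ be a positive definite prior precision matrix. We wish to estimate $\pi(\beta)$, where $\pi\propto e^{-V}$ and
$$
V(\beta)=\tfrac12\beta^\top Q\beta+\sum_{i=1}^N\ell_i(\eta_i),\qquad \eta=A\beta,\qquad \ell_i\in C^2,\quad 0\le \ell_i''\le1. \tag{1}
$$
For responses $y_i=\pm1$, the probit model has $\ell_i(z)=-\log\Phi(y_iz)$ and the logistic model has $\ell_i(z)=\log(1+e^{-y_iz})$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product. The diagonal matrix with diagonal $x$ is $D_x$, and $\operatorname{diag}(X)$ is the vector of diagonal entries of $X$. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For vector-valued $F$ we set $\operatorname{Var}_\pi(F)=\pi(|F-\pi(F)|^2)$.

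If $X$ is a bounded vector field with bounded continuous derivatives, integration by parts gives
$$
\pi(X\cdot\nabla V-\operatorname{div}X)=0. \tag{2}
$$

For a number $p>0$ and weights $w\in[0,1]^N$, define
$$
M=(Q+A^\top D_wA)^{-1},\quad R=AMA^\top,\quad T=(pI+D_w)^{-1},\quad B=T^{-1}(R-T)T^{-1}, \tag{3}
$$
and put $b=\operatorname{diag}(B)$. Let $M^{(i)}$ be $M$ with $w_i$ set to zero, and let $v_i=a_i^\top M^{(i)}a_i$. The Sherman–Morrison formula gives
$$
R_{ii}=\frac{v_i}{1+w_iv_i},\qquad b_i=\frac{p+w_i}{1+w_iv_i}\,(pv_i-1). \tag{4}
$$
Thus $b$ is small when all the leave-one-out variances $v_i$ are close to $1/p$.

### 2.2 A single observation

Fix one $\ell=\ell_i$ and $\lambda\in\mathbb R$. Let $q\propto e^{-u}$, where
$$
u(z)=\ell(z)+\tfrac p2(z-\lambda)^2-sz,
$$
and $s=s(p,\lambda)$ is the unique number for which $q$ has mean $\lambda$. Define
$$
\mathcal If(z)=\frac1{q(z)}\int_z^\infty\big(f(x)-q(f)\big)q(x)\,dx .
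$$
Let $\tau$ be $\mathcal I$ applied to the identity function, and put
$$
\bar\tau=q(\tau),\qquad w=1/\tau-p,\qquad g=(\mathcal I\tau)/\tau .
$$
Integration by parts shows that $\bar\tau$ is the variance of $q$.

**Lemma 1.** *Let $p$ range over a compact interval in $(0,\infty)$. With constants depending only on this interval:*

1. *$1/(p+1)\le\tau\le1/p$, $\;s=q(\ell')$, and $\partial s/\partial\lambda=1/\bar\tau-p\in[0,1]$.*
2. *The functions $\tau',\tau'',g,g'$ are bounded and continuous.*
3. *$s$ and $\tau(z)$ are Lipschitz in $(p,\lambda)$, uniformly in $z$.*
4. *For all $z$,*
$$
(z-\lambda)w-\ell'=w'\tau-s,\qquad (z-\lambda)g-\tau g'=\tau-\bar\tau. \tag{5}
$$

*Proof.* The function $h=\mathcal If$ solves $u'h-h'=f-q(f)$. Conversely, suppose $u'h-h'=f$ with $h$ and $f$ of polynomial growth. Then $(hq)'=-fq$, so $q(f)=0$ and $h=\mathcal If$.

We have $\mathcal Iu'=1$, and $\mathcal If\ge0$ for nondecreasing $f$. Applying this to $u'-pz$ and $(p+1)z-u'$ bounds $\tau$. Next, $q(u')=0$ gives $s=q(\ell')$. The derivative of the mean $\lambda$ with respect to the natural parameter $p\lambda+s$ is $\bar\tau$. This proves part 1.

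Since $q(u')=0$ and $u'$ is Lipschitz, $|u'(\lambda)|\le C$. So the mode $z_0$ is within $C$ of $\lambda$. For $z\ge z_0$ and $x\ge0$,
$$
q(z+x)/q(z)\le e^{-p(z-z_0)x-px^2/2},
$$
and a symmetric bound holds to the left of $z_0$. Hence, for $k=0,1$,
$$
|f|\le(1+|z-\lambda|)^k\quad\Longrightarrow\quad|\mathcal If|\le C(1+|z-\lambda|)^{k-1}. \tag{6}
$$
For bounded $f$, therefore, $\mathcal If$ and its derivative are bounded. Differentiating $u'\tau-\tau'=z-\lambda$ shows that $\tau'=\mathcal I(1-u''\tau)$. Part 2 follows.

For part 3, mark a second pair of parameters by a star, and let $\Delta=|p-p^*|+|\lambda-\lambda^*|$. Then $h=\tau-\tau^*$ satisfies $u'h-h'=f$ with
$$
f=\lambda^*-\lambda+\tau^*\big[(p^*-p)(z-\lambda)+p^*(\lambda-\lambda^*)+s-s^*\big].
$$
From $q(f)=0$ we get $|s-s^*|\le C\Delta$, and then (6) gives $|h|\le C\Delta$.

Finally, divide $u'\tau-\tau'=z-\lambda$ by $\tau$ and use $w'=-\tau'/\tau^2$ to get the first identity in (5). Expanding $u'\tau g-(\tau g)'=\tau-\bar\tau$ gives the second. □

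### 2.3 A first control variate

Fix $p$ and a vector $\zeta\in\mathbb R^d$, which may be thought of as zero until Section 2.5. For $x\in\mathbb R^N$ write $s(x)=(s_i(p,x_i))_{i\le N}$. Let $m$ solve
$$
Qm+A^\top s(Am)=\zeta. \tag{7}
$$
By Lemma 1, the left side is the gradient of a smooth, strongly convex function. So $m$ exists and is unique.

For observation $i$, use the functions of Section 2.2 with $\lambda_i=a_i^\top m$, evaluated at $\eta_i$. This gives vectors $\tau,\tau',w,g,\ldots$, and the matrices in (3) become functions of $\eta$. Note that $T=D_\tau$. Write $T'=D_{\tau'}$, $T''=D_{\tau''}$ and $\partial_k=\partial/\partial\eta_k$. Define
$$
U_1=M\big[\nabla V+A^\top\big(w'\circ\operatorname{diag}(R)\big)\big],\qquad \Lambda=MA^\top T'.
$$

**Proposition 1.** *We have $\pi(U_1)=0$ and, for every $\beta$,*
$$
\beta-U_1=m-M\zeta+\Lambda b. \tag{8}
$$

*Proof.* Since $\partial_kM=-w_k'Ma_ka_k^\top M$, we have $U_1=M\nabla V-\operatorname{div}M$. Its mean is zero by (2). Also,
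$$
\beta-m=M\big[Q(\beta-m)+A^\top D_w(\eta-\lambda)\big].
$$
Subtracting $U_1$ and using (5) gives
$$
\beta-m-U_1=M\big[-Qm-A^\top s+A^\top\big(w'\circ(\tau-\operatorname{diag}(R))\big)\big].
$$
Now use (7) and $w_i'(\tau_i-R_{ii})=\tau_i'b_i$. □

The function $-U_1$ is the generator of the $\pi$-reversible diffusion with diffusion matrix $M$, applied to $G(\beta)=\beta$. So $U_1$ is a control variate of Henderson's type. The basis is still linear, but the dynamics has been chosen so that this basis nearly solves the Poisson equation. The diffusion is never simulated.

### 2.4 A second control variate

When $N\asymp d$, we shall see that $U_1$ reduces the variance by a factor of about $d$. But computing $b$ takes order $d^3$ operations, as much as $d$ iterations of a good sampler. A net gain requires a further step.

Let $\bar w_i=1/\bar\tau_i-p$, and let $\bar M,\bar R,\bar T,\bar B,\bar b$ be the quantities in (3) for these weights. They do not depend on $\beta$. Put
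$$
\phi=\tau-\bar\tau,\qquad r=A(\Lambda b-M\zeta),\qquad \xi_j=g_jr_j+\tau_j^2g_j'b_j .
$$

**Lemma 2.** *We have*
$$
B-\bar B=\bar BD_\phi B,\qquad \partial_kB_{ij}=\tau_k'B_{ik}B_{kj}. \tag{9}
$$
*If $\psi:\mathbb R^N\to\mathbb R^N$ is a bounded function of $\eta$ with bounded continuous derivatives, then the following function has mean zero under $\pi$:*
$$
\mathcal S(\psi)=\psi^\top\phi-\psi^\top\xi-\sum_{j,k}g_jR_{jk}\,\partial_k\psi_j. \tag{10}
$$

*Proof.* Let $\Delta=\bar T^{-1}-T^{-1}$. Then $D_\phi=\bar T\Delta T$ and $\bar R\Delta R=R-\bar R$. Consequently,
$$
\bar BD_\phi B=(\bar T^{-1}\bar R-I)\Delta(RT^{-1}-I)=T^{-1}RT^{-1}-\bar T^{-1}\bar R\bar T^{-1}+\Delta=B-\bar B .
$$
This holds for any two weight vectors, and so it also gives the derivative.

Next apply (2) to $X=MA^\top(\psi\circ g)$. It shows that
$$
\sum_j\psi_j\big[g_j(AU_1)_j-R_{jj}g_j'\big]-\sum_{j,k}g_jR_{jk}\partial_k\psi_j
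$$
has mean zero. By (8), $AU_1=\eta-\lambda-r$. Also $R_{jj}=\tau_j+\tau_j^2b_j$. By (5), the bracket therefore equals $\phi_j-\xi_j$. □

Set $H=\Pi(\bar B\circ B)$ and $\vartheta=\operatorname{tr}(B)/N$. Taking diagonals in (9) gives
$$
b=\vartheta\mathbf 1+\Pi\bar b+H\phi. \tag{11}
$$
The first term involves only a trace, and the second is computed once. The third is the expensive one. To cancel it, let $U_2$ be the vector obtained by applying $\mathcal S$ to each row of $\Lambda H$.

**Proposition 2.** *We have $\pi(U_2)=0$ and*
$$
\beta-U_1-U_2=m-M\zeta+\Lambda(\vartheta\mathbf 1+\Pi\bar b)+\rho, \tag{12}
$$
*where*
$$
\begin{aligned}
\rho={}&\Lambda H(\xi+g\circ\tau\circ\tau'\circ b)\\
&+MA^\top\operatorname{diag}\big[(T'T^{-2}RT'+T'')\,H\,D_gR\big]\\
&+\Lambda\Pi\operatorname{diag}\big[\bar BD_gT\,(B\circ B)\,TT'B\big].
\end{aligned} \tag{13}
$$

*Proof.* By (8), (10) and (11), equation (12) holds with
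$$
\rho=\Lambda H\xi+\sum_{j,k}g_jR_{jk}\,\partial_k(\Lambda H)e_j .
$$
We have $\partial_k\Lambda=MA^\top e_ke_k^\top(T'T^{-2}RT'+T'')$, which gives the second line of (13). By (9), the derivative of $H$ contributes $\Lambda\Pi$ applied to the vector with entries
$$
\sum_{j,k}\bar B_{ij}\,g_jR_{jk}B_{jk}\tau_k'\,B_{ki}.
$$
Substituting $R=T+TBT$ gives the remaining two terms. □

The point of (13) is that $\bar B\circ B$ is close to a constant matrix, which $\Pi$ annihilates. We shall find that $|\rho|$ is of order about $d^{-1/2}$, so it rarely needs to be evaluated.

### 2.5 The estimator

Suppose that $\kappa^{-1}I\preceq Q\preceq\kappa I$, $\|A\|\le K$ and $\min_i|a_i|\ge1/2$. Put $p_0=1/(\kappa K^2)$ and $p_1=4(\kappa+K^2)$. Then $1/p_1\le v_i\le1/p_0$ for all weights.

**Choosing $p$.** Draw $\zeta\sim N(0,d^{-2}I)$; this small perturbation simplifies a conditioning argument in the appendix. Independently, take one pilot draw $\beta^0$ from $\pi$. By (4), the value of $\operatorname{tr}B$ at $\beta^0$ is nonpositive for $p=p_0$ and nonnegative for $p=p_1$. On a grid of $d+1$ equally spaced points in $[p_0,p_1]$, use bisection to find two neighbours between which its sign changes. Let $p$ be either one. From now on $p$, $\zeta$ and $m$ are fixed.

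**Two integrands.** Let
$$
M_*=(\kappa+K^2)^{-1}\sum_{l<l_0}\Big(I-\frac{M^{-1}}{\kappa+K^2}\Big)^l,
$$
with a fixed $l_0=O(\log d)$ large enough that $\|M_*-M\|\le d^{-2}$ for all weights. Let $\Lambda_*$ and $B_*$ be $\Lambda$ and $B$ with $M_*$ in place of $M$. For a vector $\omega$ of independent uniform signs, define
$$
F_1(\beta,\omega)=\Lambda_*\Big(\frac{\omega^\top B_*\omega}{N}\mathbf 1+\Pi\bar b\Big),\qquad
F_2(\beta)=\beta-U_1-U_2-\mathbb E_\omega F_1(\beta,\omega).
$$
The quadratic form is the trace estimator of Hutchinson (1990).

**Averaging at two rates.** Let $\beta_0,\ldots,\beta_{n-1}$ be MCMC output, independent of the pilot draw and of $\zeta$, with $n$ a multiple of $d$. With independent copies $\omega_t$ of $\omega$, set
$$
\mu_n^*=\frac1n\sum_{t=0}^{n-1}F_1(\beta_t,\omega_t)+\frac dn\sum_{t=0}^{n/d-1}F_2(\beta_{td}). \tag{14}
$$
This is a two-level estimator in the sense of Giles (2008). For a stationary chain it is exactly unbiased, because $\pi(U_1)=\pi(U_2)=0$.

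**Cost.** We count arithmetic operations and treat the scalar functions of Section 2.2 as special functions of unit cost. We also ignore rounding in the solution of (7), which gradient descent finds to any polynomial accuracy in $O(\log d)$ steps.

When $N\asymp d$, evaluating $F_1$ takes $O(\log d)$ matrix–vector products. Evaluating $F_2$ through (12) takes $O(d^3\log d)$ operations, and so does choosing $p$. Hence $\mu_n^*$ costs $O(nd^2\log d)$ operations in all.

## 3 A Binary Probit Example

The sampler of Albert and Chib (1993) introduces latent variables $Z_i\sim N(\eta_i,1)$ constrained to have sign $y_i$. Given $Z$, the vector $\beta$ is Gaussian with precision $Q+A^\top A$ and mean $(Q+A^\top A)^{-1}A^\top Z$. Following Dellaportas and Kontoyiannis (2009), we use the random-scan version $P$, which updates either $\beta$ or $Z$ with equal probability. After one matrix factorization, an iteration costs order $d^2$ operations.

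The kernel $P$ is the average of two orthogonal projections. It is therefore a positive operator, and its spectral gap is $(1-\varrho)/2$, where $\varrho$ is the maximal correlation of $\beta$ and $Z$.

Ascolani and Zanella (2025, Remark 3) show that the alternating version reduces the $\chi^2$ divergence of any initial law from $\chi_0^2$ to $\epsilon$ within $(3+2\|AQ^{-1}A^\top\|)\log(\chi_0^2/\epsilon)$ steps. Its $\beta$-component is a reversible chain with spectral radius $\varrho^2$ on centred functions. So the gap of $P$ is bounded below in terms of $\kappa$ and $K$ alone.

For the linear basis $G=(\beta,Z)$, the control variates are
$$
G-PG=\tfrac12\big(\beta-\mathbb E[\beta\mid Z],\;Z-\mathbb E[Z\mid\beta]\big).
$$
Their span includes those arising from any least-squares fit to $Z$. Since $\mathbb E[Z_i\mid\beta]=\eta_i-\ell_i'(\eta_i)$,
$$
\mathbb E[G-PG\mid\beta]=\tfrac12\big((Q+A^\top A)^{-1}\nabla V,\;0\big). \tag{15}
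$$
The first component is half of what $U_1$ would be with all weights frozen at one. Corollary 1 shows that freezing the weights limits the gain to a constant factor.

## 4 Theory

Fix $\kappa\ge1$ and let $K=2+\sqrt\kappa$. From here on, $C$ and $c$ are positive constants depending only on $\kappa$, and $d\ge2$. Our assumption on the design is:

**(A)** $\kappa^{-1}\le N/d\le\kappa$, the matrix $Q$ is deterministic with $\kappa^{-1}I\preceq Q\preceq\kappa I$, and the entries of $A$ are independent $N(0,1/d)$.

This scaling gives each linear predictor a prior variance of order one. A linear change of variables covers correlated Gaussian covariates whose covariance has bounded condition number.

The first theorem needs no assumption on the responses.

**Theorem 1.** *Assume (A). There is an event $\Omega$, determined by $A$ and of probability at least $1-Ce^{-cd}$, on which the following holds simultaneously for all $\ell_1,\ldots,\ell_N$ satisfying (1):*
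$$
\operatorname{Var}_\pi(\beta)\ge cd,\qquad \mathbb E\operatorname{Var}_\pi(\beta-U_1)\le C\log d .
$$
*The expectation is over the pilot draw and $\zeta$.*

Some samplers already factorize a $d\times d$ matrix at each iteration, such as that of Polson et al. (2013). For them, evaluating $U_1$ increases the cost by only a constant factor. For cheaper samplers we use (14), and we assume:

**(B)** The model is probit or logistic, and the responses are generated from it with a coefficient vector drawn from the prior $N(0,Q^{-1})$, independently of $A$.

**Theorem 2.** *Assume (A) and (B), and let $\epsilon,L>0$. For $d\ge d_0(\epsilon,L,\kappa)$, the following hold with probability at least $1-d^{-L}$ over $(A,y,\zeta,\beta^0)$.*

**(i)** *[Variance] With $\beta\sim\pi$, we have $\operatorname{Var}(F_1)\le d^{\epsilon}$ and $\operatorname{Var}(F_2)\le d^{\epsilon-1}$.*

**(ii)** *[Error] Consider any stationary reversible chain with $\beta$-marginal $\pi$ and absolute spectral gap $\gamma>0$. For every multiple $n$ of $d$,*
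$$
\mathbb E\,|\mu_n^*-\pi(\beta)|^2\le\frac{8d^{\epsilon}}{\gamma n}.
$$

Write $\mu_n(F)$ for the ordinary ergodic average of $F$.

**Corollary 1.** *Assume (A) and (B) with the probit link, and run the sampler of Section 3 in stationarity. For any $\epsilon,L>0$ and all large $d$, with probability at least $1-d^{-L}$, every multiple $n$ of $d$ satisfies*
$$
\mathbb E\,|\mu_n^*-\pi(\beta)|^2\le\frac{d^{\epsilon}}n,
\qquad
\inf_\Theta\ \mathbb E\,\big|\mu_n\big(\beta-\Theta(G-PG)\big)-\pi(\beta)\big|^2\ge\frac{cd}n .
$$
*Here $G=(\beta,Z)$, and the infimum is over all coefficient matrices, including $\Theta=0$.*

Since post-processing multiplies the cost by $O(\log d)$, the gain at equal computing cost is at least $d^{1-o(1)}$.

## 5 Extensions

The construction also estimates nonlinear quantities, such as the fitted probabilities $\Phi(\eta_i)$. Let $f\in C^1$ with $|f|,|f'|\le1$, and put $\chi_i=(\mathcal I_if)/\tau_i$. Since $(\mathcal If)'=\mathcal I(f'-u''\mathcal If)$, the functions $\chi_i,\chi_i',\chi_i''$ are bounded. By (2), $(AU_1)_i\chi_i-R_{ii}\chi_i'$ has mean zero. Subtracting these control variates from the vector $(f(\eta_i))_i$ leaves
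$$
(q_i(f))_i-D_\chi AM\zeta+\Lambda_fb,\qquad \Lambda_f=D_\chi RT'+T^2D_{\chi'} .
$$
This has the form (8). With $\Lambda_f$ in place of $\Lambda$, the second line of (13) becomes a sum of terms $Y\operatorname{diag}(Y'HD_gR)$, where $Y$ and $Y'$ are products of $R$ and bounded diagonal matrices. Lemma 5 below covers such terms. So the upper bounds of Theorems 1 and 2 also hold for this vector.

The results have limitations. The identities of Section 2 hold for every design, but the variance bounds are proved only for Gaussian designs with a well-conditioned proper prior. In particular, an unpenalized intercept is not covered. Theorem 2 also requires a correctly specified model, and we do not know whether this is necessary. We have not tracked the dependence on $\kappa$ or run simulations.

Finally, the step that produced $U_2$ can be applied again to $\rho$. Whether iterating it gives larger gains at equal cost is left open.

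## Appendix: Proofs of Theorems 1 and 2

Write $X\prec Y$ if, for all $\epsilon,L>0$, we have $\Pr\{|X|>d^\epsilon Y\}\le d^{-L}$ for large $d$, uniformly in indices and deterministic parameters. "With high probability" means with probability at least $1-d^{-L}$, for every $L$ and large $d$. Both notions survive unions over polynomially many cases.

Suppose that $X\prec Y$, where $Y\ge d^{-C}$ is deterministic, and that each moment of $X$ is polynomially bounded in $d$. Then $\|X\|_{L^k}\prec Y$ for each $k$. By Markov's inequality, the same is true of conditional moments.

We use the following standard facts (Ledoux, 2001; Pisier, 1986).

- If $f$ is 1-Lipschitz in $\|\cdot\|_F$, then $\mathbb Ee^{x(f(A)-\mathbb Ef(A))}\le e^{x^2/(2d)}$. This remains true when $A$ is conditioned on linear constraints. It also holds under $\pi$, with $\kappa$ in place of $1/d$.
- For smooth $f$ and $k\ge2$, $\|f(A)-\mathbb Ef(A)\|_{L^k}\le C\sqrt{k/d}\,\big\|\|\nabla f\|_F\big\|_{L^k}$.
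- With probability at least $1-Ce^{-cd}$, $\|A\|\le K$ and $\min_i|a_i|\ge1/2$.

All gradients below are bounded by polynomials in $d$ and $\|A\|$. So the second fact gives, for deterministic $\delta\ge d^{-C}$,
$$
\|\nabla f\|_F\prec\delta\quad\Longrightarrow\quad f-\mathbb Ef\prec\delta/\sqrt d. \tag{16}
$$

For deterministic weights, define $\nu(w)=d^{-1}\mathbb E\operatorname{tr}M(w)$. For random weights, $\nu(w)$ means this same function evaluated at $w$. The row $a_i$ is independent of $M^{(i)}$, and $M^{(i)}-M$ has rank at most one. Hence, for deterministic weights,
$$
\mathbb Ev_i=\nu(w)+O(1/d). \tag{17}
$$

**Lemma 3.** *There is an event $\Omega$ of probability at least $1-Ce^{-cd}$ on which $\|A\|\le K$, $\min_i|a_i|\ge1/2$, and, for all $w\in[0,1]^N$ and $p\in[p_0,p_1]$,*
$$
|b|+\sqrt d\,|\nu(w)-1/p|\le C\Big(\frac{|\operatorname{tr}B|}{\sqrt d}+\sqrt{\log d}\Big). \tag{18}
$$

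*Proof.* Replace $A$ by its nearest point in the convex set $\{\|A\|\le K\}$. This map is 1-Lipschitz and changes $A$ with exponentially small probability. On that set $R$ is $C$-Lipschitz in $A$, in Frobenius norm. So is the vector $v$, because $v_i=R_{ii}/(1-w_iR_{ii})$ and the denominator is at least $1/(1+\kappa K^2)$.

Fix $w$. Each $v_i$ has variance at most $C/d$, so (17) gives $\mathbb E|v-\nu\mathbf 1|^2\le C$. By concentration,
$$
\Pr\{|v-\nu\mathbf 1|>C+x\}\le e^{-cdx^2}.
$$
Take $x=C\sqrt{\log d}$ and a union bound over the $(N+1)^N$ points of a grid of mesh $1/N$. Both $v_i$ and $\nu$ are $C$-Lipschitz in $\|w\|_\infty$. Hence $\sup_w|v-\nu\mathbf 1|\le C\sqrt{\log d}$ with the stated probability.

By (4), $b_i=k_i(v_i-1/p)$ with $c\le k_i\le C$. Summing over $i$ bounds $|\nu-1/p|$ as in (18). The bound on $|b|$ follows. □

**Proof of Theorem 1.** Work on $\Omega$. The Cramér–Rao inequality gives $\operatorname{Cov}_\pi(\beta)\succeq\pi(\nabla^2V)^{-1}\succeq cI$, which proves the lower bound.

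By Lemma 1 and strong convexity, $m$ is $C\sqrt d$-Lipschitz in $p$. For fixed $\beta$, so is $w$. The partial derivatives of
$$
\operatorname{tr}B=\sum_i\big[(p+w_i)^2R_{ii}-(p+w_i)\big]
$$
are $O(1)$ in each $w_k$ and $O(d)$ in $p$. Therefore $\operatorname{tr}B$ changes by at most $C$ between neighbouring grid points. The chosen $p$ thus satisfies $|\operatorname{tr}B(\beta^0)|\le C$.

By (9), $\partial_k\operatorname{tr}B=\tau_k'(B^2)_{kk}$. So $\operatorname{tr}B$ is $C\sqrt d$-Lipschitz in $\beta$. Let $\beta\sim\pi$ be independent of $\beta^0$. Concentration under $\pi$ and a union bound over the grid give, at the chosen $p$,
$$
\Pr\{|\operatorname{tr}B(\beta)|>C+x\sqrt d\}\le Cd\,e^{-cx^2}. \tag{19}
$$
With (18), this yields $\mathbb E|b|^2\le C\log d$. By (8), $|\beta-U_1-m|\le C(|b|+|\zeta|)$, and $\mathbb E|\zeta|^2=1/d$. □

To bound $\rho$, we first treat weights that do not depend on $A$. A *word* is a sum of boundedly many products of boundedly many factors. Each factor is either a bounded diagonal matrix or a matrix $R(w)$, and different factors may use different weights. In particular, $B(w)$ is a word.

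Given $p\in[p_0,p_1]$ and two weight vectors $w^1,w^2$, put
$$
S=B(w^1)\circ B(w^2),\qquad \delta=d^{-1/2}+|\nu(w^1)-1/p|+|\nu(w^2)-1/p|\le C .
$$

**Lemma 4.** *Suppose that $p$, all weights and all diagonal factors are deterministic. For any words $Y,Y'$:*

**(a)** *$\|Y\mathbf 1\|_\infty\prec1$, and $\max_{i,j}|B(w^l)_{ij}|\prec\delta$ for $l=1,2$.*

**(b)** *$\|S-\sigma\mathbf 1\mathbf 1^\top/N\|\prec\delta$ for some number $\sigma$ with $|\sigma|\le C$.*

**(c)** *$(YSY')_{ii}\prec\delta^2$ and $(Y\Pi SY')_{ii}\prec\delta^2$.*

*Proof.* The derivative of a word in any direction of unit Frobenius norm has Frobenius norm at most $C(1+\|A\|)^C$. Next, let $\Sigma$ be a diagonal matrix of signs. The map $A\mapsto\Sigma A$ preserves the law of $A$, fixes $M$ and $S$, and sends each word $Y$ to $\Sigma Y\Sigma$. So $\mathbb EY$ is diagonal.

(a) By (16), $(Y\mathbf 1)_i\prec1$ and $Y_{ij}\prec d^{-1/2}$ for $i\ne j$. By (16) and (17), $v_i-1/p\prec\delta$ for both weight vectors. Now (4) bounds the diagonal of $B$.

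(b) Fix $\epsilon>0$. Define $S^\epsilon$ as $S$, but first project $A$ as in Lemma 3 and truncate the entries of both factors to $[-d^\epsilon\delta,d^\epsilon\delta]$. By (a), $S^\epsilon=S$ with high probability, and so $\|\mathbb ES^\epsilon-\mathbb ES\|\le1/d$ for large $d$.

For unit vectors $x,x'$ and any matrices $X,X'$,
$$
|x^\top(X\circ X')x'|\le\max_{i,j}|X_{ij}|\;\|X'\|_F. \tag{20}
$$
Hence $x^\top S^\epsilon x'$ is $Cd^\epsilon\delta$-Lipschitz in $A$. Apply concentration and a union bound over all pairs in a $1/4$-net of the sphere, of which there are at most $9^{2N}$. This gives $\|S^\epsilon-\mathbb ES^\epsilon\|\le Cd^\epsilon\delta$ with high probability.

It remains to find $\mathbb ES$. For $i\ne j$, let $M^{(ij)}$ be $M$ with $w_i=w_j=0$. Two applications of the Sherman–Morrison formula give
$$
B_{ij}=\frac{(p+w_i)(p+w_j)\,a_i^\top M^{(ij)}a_j}{(1+w_iv_i)(1+w_ja_j^\top M^{(ij)}a_j)} .
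$$
Both quadratic forms in the denominator differ from $1/p$ by $\prec\delta$, and $a_i^\top M^{(ij)}a_j\prec d^{-1/2}$. Therefore
$$
B_{ij}-p^2a_i^\top M^{(ij)}a_j\prec\delta/\sqrt d .
$$
Integrating over $a_i$ and $a_j$ gives
$$
\mathbb ES_{ij}-p^4d^{-2}\,\mathbb E\operatorname{tr}\big[M^{(ij)}(w^1)M^{(ij)}(w^2)\big]\prec\delta/d .
$$
Removing the superscripts $(ij)$ changes the trace by $O(1)$. Take $\sigma=Np^4d^{-2}\mathbb E\operatorname{tr}[M(w^1)M(w^2)]$. Since also $\mathbb ES_{ii}\prec\delta^2$, every absolute row sum of the symmetric matrix $\mathbb ES-\sigma\mathbf 1\mathbf 1^\top/N$ is $\prec\delta$. This proves (b).

(c) The transpose of a word is a word, so (a) and (b) give
$$
|SYe_i|\prec\delta\quad\text{for every word }Y. \tag{21}
$$
Let $f=e_i^\top YSY'e_i$. Differentiating $Y$ or $Y'$ contributes $\prec\delta$ to $\|\nabla f\|_F$, by (21). Differentiating $S$ contributes $\prec\delta$, by (20) and (a). So (16) gives $f-\mathbb Ef\prec\delta/\sqrt d\le\delta^2$.

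The sign symmetry shows that $Y_{ij}S_{jk}Y'_{ki}$ has mean zero for $j\ne k$. Thus
$$
\mathbb Ef=\mathbb E\sum_jY_{ij}S_{jj}Y'_{ji}\prec\delta^2,
$$
by (a) and the Cauchy–Schwarz inequality. Inserting $\Pi$ changes $f$ by $N^{-1}(Y\mathbf 1)_i\,\mathbf 1^\top SY'e_i$, which is $\prec\delta/\sqrt d$ by (a) and (21). □

Our weights do depend on $A$, through $\beta$ and $m$. The next lemma removes this dependence by Gaussian conditioning, in the spirit of Bolthausen (2014) and of the Kac–Rice argument of Celentano et al. (2023). Its leave-one-out step is of the kind used by El Karoui et al. (2013).

**Lemma 5.** *Assume (A) and (B), fix $p\in[p_0,p_1]$, and draw $\beta$ from $\pi$ given $(A,y,\zeta)$. Then (a)–(c) of Lemma 4 hold when all weight vectors are $w$ or $\bar w$, and the diagonal factors are bounded functions of $(\eta,\lambda,y)$.*

*Proof.* By Bayes' rule, we may take $\beta$ to be the coefficient vector that generated the data. It is then independent of $A$. So $|\beta|\asymp\sqrt d$ with high probability, and $\|\eta\|_\infty\prec1$.

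*Step 1: three delocalized vectors.* Let $\Xi(x)=Qx+A^\top s(Ax)$, so that $\Xi(m)=\zeta$. When $\|A\|\le K$, the Jacobian of $\Xi$ lies between $\kappa^{-1}I$ and $CI$. By Lemma 1, $|s_i(p,z)-\ell_i'(z)|\le C$. Hence $|m|\le\kappa|\zeta-\Xi(0)|\le C\sqrt d$ with high probability.

Let $m^{(i)}$ solve (7) with observation $i$ deleted. It obeys the same bound and is independent of $a_i$, so $a_i^\top m^{(i)}\prec1$. Moreover,
$$
|m-m^{(i)}|\le\kappa\,|a_i|\,|s_i(p,a_i^\top m^{(i)})|\prec1 .
$$
Thus $\|\lambda\|_\infty\prec1$ and $\|s(\lambda)\|_\infty\prec1$.

In both models $\ell_i'$ never vanishes. Since $s_i=q_i(\ell_i')$ and $q_i$ has bounded variance, $|s_i(p,z)|$ is bounded below for $z$ in any bounded set. It follows that $|s(x)|\ge c\sqrt d$ whenever $|x|\le C\sqrt d$.

Write $m=\alpha\beta+m^\perp$ with $m^\perp\perp\beta$. Then $|\alpha|\le C$ with high probability. Condition on $(\beta,\eta,y)$ and fix $|\alpha'|\le C$. The component of $\Xi(\alpha'\beta)$ orthogonal to $\beta$ and $Q\beta$ is a centred Gaussian vector. It has at least $d-2$ independent coordinates, each of variance $|s(\alpha'\eta)|^2/d$, and this variance is at least $c$ with high probability. So $|\Xi(\alpha'\beta)|\ge c\sqrt d$ with high probability. A grid of mesh $1/d$ makes this uniform in $\alpha'$. Since $|\Xi(\alpha\beta)|\le|\zeta|+C|m^\perp|$, we obtain $|m^\perp|\ge c\sqrt d$.

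Define
$$
h_1=\frac{\beta}{|\beta|},\quad h_2=\frac{m^\perp}{|m^\perp|},\quad f_0=\frac{s(\lambda)}{|s(\lambda)|},\quad f_1=Ah_1,\quad f_2=Ah_2,\quad h_0=A^\top f_0 .
$$
Since $Am^\perp=\lambda-\alpha\eta$, we have shown that
$$
\|f_l\|_\infty\prec d^{-1/2},\qquad|h_l|\prec1,\qquad l=0,1,2. \tag{22}
$$

*Step 2: conditioning.* Let $\mathcal F$ be generated by $\beta$, $m$, $y$, $A\beta$, $Am$ and $A^\top s(\lambda)$. The weights, the diagonal factors, $\delta$ and the vectors in (22) are $\mathcal F$-measurable.

Change variables from $\zeta$ to $m$. By Lemma 1 the Jacobian is $J=\det(Q+A^\top D_{\bar w}A)$. So the joint density of $(\beta,A,y,m)$ is the product of the Gaussian density of $A$, the factor $J$, and $\mathcal F$-measurable factors.

Condition the Gaussian law first on $A\beta$ and $Am$, which together with $y$ determine $s(\lambda)$, and then on $A^\top s(\lambda)$. The result is the law of
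$$
\tilde A+\sum_{l=1}^2(f_l-\tilde Ah_l)h_l^\top+f_0(h_0-\tilde A^\top f_0)^\top(I-h_1h_1^\top-h_2h_2^\top), \tag{23}
$$
where $\tilde A$ has independent $N(0,1/d)$ entries and is independent of $\mathcal F$. Let $\mathbb Q$ agree with the true law $\mathbb P$ on $\mathcal F$ and give $A$ the conditional law (23). Then $d\mathbb P/d\mathbb Q=J/\mathbb E_{\mathbb Q}[J\mid\mathcal F]$.

For fixed $\bar w$, the gradient of $\log J$ in $A$ is $2D_{\bar w}A\bar M$. Since $\|D_{\bar w}^{1/2}A\bar M^{1/2}\|\le1$, its squared Frobenius norm is at most $4\kappa d$ for every $A$. Concentration and Jensen's inequality give
$$
\mathbb E_{\mathbb Q}[J^2\mid\mathcal F]\le e^{8\kappa}\,\mathbb E_{\mathbb Q}[J\mid\mathcal F]^2 .
$$
Hence $\mathbb P(E)\le e^{4\kappa}\mathbb Q(E)^{1/2}$ for every event $E$. It therefore suffices to prove the lemma with $A$ given by (23).

*Step 3: the low-rank correction.* A tilde denotes a quantity computed from $\tilde A$, with the same weights and diagonal factors. Given $\mathcal F$, Lemma 4 applies to these quantities.

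Start from a vector in (22), and apply boundedly many of $\tilde A$, $\tilde A^\top$, $\tilde M(w)$, $\tilde M(\bar w)$ and bounded $\mathcal F$-measurable diagonal $N\times N$ matrices. Call a vector *derived* if it is a linear combination of boundedly many such vectors, with possibly random coefficients $\prec1$.

Derived vectors have norm $\prec1$, and those in $\mathbb R^N$ have coordinates $\prec d^{-1/2}$. To see the second claim, let $X$ be the product of the matrices applied. Under $\tilde A\mapsto\Sigma\tilde A$, it becomes $\Sigma X\Sigma$ if the starting vector is some $f_l$, and $\Sigma X$ if it is some $h_l$. So its conditional mean is diagonal in the first case and zero in the second. Now apply (16) and (22).

Call a matrix derived if it is a sum of boundedly many outer products of derived vectors. Such matrices are closed under products, and under multiplication by the matrices listed above. By (23), $A-\tilde A$ is derived. So is $\Delta=M^{-1}-\tilde M^{-1}$, and so is
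$$
M-\tilde M=-\tilde M\Delta\tilde M+\tilde M\Delta M\Delta\tilde M,
$$
because $\|M\|\le\kappa$. The same applies with the weights $\bar w$. Hence $Y-\tilde Y$ is derived for every word $Y$.

A derived $N\times N$ matrix $X$ has entries $\prec1/d$, which gives (a). Since $(xx'^\top)\circ X'=D_xX'D_{x'}$, it also satisfies $\|X\circ X'\|\prec\|X'\|/d$ for every $X'$. So $\|S-\tilde S\|\prec1/d$, which gives (b) and hence (21). Finally,
$$
YSY'-\tilde Y\tilde S\tilde Y'=(Y-\tilde Y)SY'+\tilde Y(S-\tilde S)Y'+\tilde Y\tilde S(Y'-\tilde Y').
$$
Rows and columns of derived $N\times N$ matrices have norm $\prec d^{-1/2}$. By (21), each diagonal entry of the right side is $\prec\delta/\sqrt d\le\delta^2$. The version with $\Pi$ follows as in Lemma 4. □

**Proof of Theorem 2.** Draw $\beta$ from $\pi$, conditionally independently of the pilot draw. Lemma 5 holds simultaneously at all grid points, and so it holds at the chosen $p$. On $\Omega\cap\{|\zeta|\le1\}$, every quantity estimated below is at most $d^C$ for all $\beta$. We may therefore pass from bounds of the form $\prec$ to posterior moments.

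By (18) and (19),
$$
\operatorname{tr}B\prec\sqrt d,\qquad|b|\prec1,\qquad\nu(w)-1/p\prec d^{-1/2}.
$$
Since $|\zeta|\prec d^{-1/2}$, we also have $|\xi|\prec1$. Lemma 5 with $w^1=w^2=w$ gives $\max_{i,j}|B_{ij}|\prec d^{-1/2}$.

We need the same information for $\bar w$. Let $\psi_j=(B\bar B)_{jj}$. By (9),
$$
\psi^\top\phi=\operatorname{tr}B-\operatorname{tr}\bar B,\qquad \partial_k\psi_j=\tau_k'B_{jk}(B\bar B)_{kj}.
$$
Since $\pi(\mathcal S(\psi))=0$,
$$
|\pi(\operatorname{tr}B)-\operatorname{tr}\bar B|\le C\,\pi\Big(\sqrt d\,|\xi|+\max_{j,k}|B_{jk}|\,\|R\|_F\|B\bar B\|_F\Big)\prec\sqrt d .
$$
Thus $\operatorname{tr}\bar B\prec\sqrt d$. By (18), $|\bar b|\prec1$ and $\nu(\bar w)-1/p\prec d^{-1/2}$.

Lemma 5 now applies with $\delta\prec d^{-1/2}$ to both $\bar B\circ B$ and $B\circ B$. Since $\Pi\mathbf 1=0$, part (b) gives $\|H\|\prec d^{-1/2}$. This bounds the first line of (13) by $\prec d^{-1/2}$. By part (c), the diagonals in the other two lines have entries $\prec1/d$, and so have norm $\prec d^{-1/2}$. The matrices that multiply them have bounded norm. Hence $|\rho|\prec d^{-1/2}$.

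Using $M_*$ in place of $M$ changes $\Lambda(\vartheta\mathbf 1+\Pi\bar b)$ by $O(d^{-3/2})$. So (12) gives $|F_2-m|\prec d^{-1/2}$. Next, $\omega^\top B_*\omega$ has mean $\operatorname{tr}B_*$ and variance at most $2\|B_*\|_F^2\le Cd$. Therefore
$$
\mathbb E_\omega|F_1|^2\le C\big(1+(\operatorname{tr}B)^2/d+|\bar b|^2\big)\prec1 .
$$
Taking posterior moments proves (i).

For (ii), the average of $F$ over $k$ stationary steps has variance at most $2\operatorname{Var}(F)/(\gamma k)$. This remains true when $F$ also depends on the independent signs $\omega_t$, and when the chain is thinned. So each term of (14) has variance at most $2d^\epsilon/(\gamma n)$. Their sum is unbiased, which gives (ii). □

**Proof of Corollary 1.** The upper bound follows from Theorem 2, applied with $\epsilon/2$, and the spectral gap bound of Section 3.

For the lower bound, positivity of $P$ implies that $\mu_n(F)$ has variance at least $\operatorname{Var}(F)/n$. By (15) and Jensen's inequality, it suffices to show that $\operatorname{Var}_\pi(\beta-\Theta\nabla V)\ge cd$ for every $d\times d$ matrix $\Theta$.

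Let $W=\pi(\nabla^2V)$, so that $\|W\|\le C$ on $\Omega$. By integration by parts, the best choice is $\Theta=W^{-1}$. So it suffices to prove $\pi(|h|^2)\ge cd$ for
$$
h=\nabla V-W(\beta-\pi(\beta)).
$$
Let $X=\nabla h=\nabla^2V-W$. For the probit model $\ell_i'''$ is bounded, and it never vanishes (Sampford, 1953). We have $\pi(|X\nabla V|^2)\le C\operatorname{tr}W\le Cd$. Also, $\operatorname{div}X=\sum_i\ell_i'''(\eta_i)|a_i|^2a_i$ has norm at most $C\sqrt d$. Integrating by parts,
$$
\pi(\|X\|_F^2)=\pi\big(h\cdot(X\nabla V-\operatorname{div}X)\big)\le C\sqrt{d\,\pi(|h|^2)}. \tag{24}
$$

Put $x_i=\pi(\ell_i'''(\eta_i))$. The Cramér–Rao inequality, applied to each entry of $X$, gives
$$
\pi(\|X\|_F^2)\ge c\sum_{i,j}x_ix_j(a_i^\top a_j)^3 .
$$
The terms with $i\ne j$ contribute $\prec\sqrt d$ in total. For the others, note that
$$
d=\pi(\beta\cdot\nabla V)\ge\kappa^{-1}\pi(|\beta|^2)-|\nabla V(0)|\,\pi(|\beta|),
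$$
and $|\nabla V(0)|\le C\sqrt d$. Hence $\pi(|\eta|^2)\le Cd$. At least half of the indices therefore satisfy $\pi(\eta_i^2)\le C$, and for these $|x_i|\ge c$. So $\pi(\|X\|_F^2)\ge cd$ with high probability, and (24) completes the proof. □

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88.

Alexopoulos, A., Dellaportas, P. and Titsias, M. K. (2023). Variance reduction for Metropolis–Hastings samplers. *Stat. Comput.* 33.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83.

Belomestny, D., Goldman, A., Naumov, A. and Samsonov, S. (2023). Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.

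Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Celentano, M., Fan, Z. and Mei, S. (2023). Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.* 51.

Chatterjee, S. (2010). Spin glasses and Stein's method. *Probab. Theory Related Fields* 148.

Cui, T., Tong, X. and Zahm, O. (2024). Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.

Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. *NeurIPS* 28.

Dellaportas, P. and Kontoyiannis, I. (2009). Notes on using control variates for estimation with reversible MCMC samplers. arXiv:0907.4160.

Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. R. Stat. Soc. B* 74.

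El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Henderson, S. G. (1997). *Variance Reduction via an Approximating Markov Process.* Ph.D. thesis, Stanford University.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 19.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Liu, S., Titsias, M. K. and Dellaportas, P. (2026). Transformed samplers with variance reduction. arXiv:2610.10870.

Mijatović, A. and Vogrinc, J. (2019). Asymptotic variance for random walk Metropolis chains in high dimensions: logarithmic growth via the Poisson equation. *Adv. Appl. Probab.* 51.

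Minka, T. P. (2001). Expectation propagation for approximate Bayesian inference. *Proc. UAI* 17.

Mira, A., Solgi, R. and Imparato, D. (2013). Zero variance Markov chain Monte Carlo for Bayesian estimators. *Stat. Comput.* 23.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E* 64.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.* 108.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

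Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

South, L. F., Riabiz, M., Teymur, O. and Oates, C. J. (2022). Postprocessing of MCMC. *Annu. Rev. Stat. Appl.* 9.

Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* 156.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.
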